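# Ratchet: Minimax-Optimal Adaptivity Within and Beyond SGD and Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptivity of an element-wise optimizer is the degree to which its pre-conditioner scales with the gradients: 0 for SGD and about 1 for Adam. Zhang et al. (2026) reported empirical gains from leaving the interval $[0,1]$. We determine what every bounded range of adaptivity can achieve in unconstrained stochastic convex optimization. We show that an optimizer is limited by one curve per coordinate, its response to a constant gradient. A new optimizer, Ratchet, attains this limit for all solution sizes and gradient scales at once. This yields the minimax rate for every adaptivity range and every sign-invariant norm, in terms of the distance from the dual norm to a family of Orlicz norms. For $\ell_p$ geometry with finite variance, the best risk at adaptivity $\gamma\le1$ is $\Theta_\gamma(\min\{1,d^{|1/(2-\gamma)-1/p^*|}/\sqrt T\})$, where $p^*$ is the dual exponent. Thus $\gamma=(p-2)/(p-1)$ is the only dimension-free choice. For $\ell_1$, every optimizer with adaptivity in $[0,1]$ needs $\Omega(d)$ steps, whereas negative adaptivity needs only $\mathrm{polylog}(d)$. Adaptivity above one never improves these rates.

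## 1 Introduction

SGD ignores the scale of a coordinate's gradients, Adam cancels it, and Padam (Chen et al., 2020) interpolates between them. Zhang et al. (2026) made this distinction quantitative by defining the *adaptivity* of a pre-conditioner as its local degree of homogeneity. Their optimizer Anon accepts any real adaptivity $\gamma$, and their experiments favor slightly negative values for CNNs and values of at least one for Transformers. Exponents outside the usual range also appear in Lin et al. (2024) and Zhang and Liu (2026). However, the convergence bounds for Anon only deteriorate as $|\gamma|$ grows, and experiments cannot exclude a better optimizer inside $[0,1]$. The main question therefore remains: *Which adaptivity does a task require, and how much must every optimizer with the wrong adaptivity lose?*

Adaptivity seems too weak a constraint to answer this question. It restricts the pre-conditioner only along rays, and leaves its dependence on the signs, order and ratios of past gradients arbitrary. We show that this freedom does not matter. Feed a coordinate a constant gradient of size $s$ and record how far it moves. If it moves too little, it fails on a linear objective. If it moves too far, it fails when an unseen rare sample reverses the mean gradient. Adaptivity fixes the logarithmic slope of this *response curve*, and hence how the two failures can be balanced across scales.

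The harder step is to prove that there is no further obstruction. This requires an optimizer that realizes any given curve on non-separable objectives, with heavy-tailed gradients of unknown scale and without projection. We construct one and call it **Ratchet**.

Our contributions are as follows.

- **A complete class of optimizers.** Every optimizer with bounded adaptivity is matched by an instance of Ratchet, simultaneously for all solution sizes and gradient scales (Theorem 3.3). The loss is a dimension-free constant for tail index at most two, and polylogarithmic in the horizon otherwise.
- **The minimax rate of every adaptivity range.** We prove matching upper and lower bounds for every sign-invariant norm (Theorem 3.5). Up to logarithms, the characterization extends to all element-wise optimizers (Theorem 4.3).
- **When extrapolation is necessary.** Negative adaptivity is necessary for dimension-free rates on $\ell_p$ for every $p<2$, and its benefit is exponential on $\ell_1$. The lower bound survives global gradient clipping and data-dependent learning rates (Corollary 4.1 and Theorem 4.2).

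## 2 Preliminaries

### 2.1 The Frame of Tasks and Optimizers

Fix a dimension $d$, a horizon $T$ and a tail index $\alpha\in(1,\infty]$. Put
$$\delta=T^{1/\alpha-1},\qquad \bar\delta=\max\{\delta,T^{-1/2}\}.$$
The letters $c,C,C_0$ denote positive absolute constants.

A *task with gradient scales* $\sigma\in[0,\infty)^d$ is a convex function $f:\mathbb R^d\to\mathbb R$ with a stochastic gradient oracle. Conditionally on the past, the answer $g_t$ to a query $\theta_t$ has mean in $\partial f(\theta_t)$, and $g_{t,i}$ has $L^\alpha$ norm at most $\sigma_i$. Thus $\alpha=2$ means finite variance and $\alpha=\infty$ means bounded gradients.

An optimizer $\mathcal O$ makes $T$ queries and outputs $\hat\theta$. Its risk at *solution sizes* $u\in[0,\infty)^d$ is
$$\mathcal R(\mathcal O;u,\sigma)=\sup_{\text{tasks with scales }\sigma}\Big[\mathbb E f(\hat\theta)-\min_{|v_i|\le u_i\ \forall i}f(v)\Big].$$
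The optimizer is not told $u$ or $\sigma$. Outputting $0$ has risk at most $\langle u,\sigma\rangle$.

An optimizer is *element-wise* if coordinate $i$ of each query and of the output is a measurable function of the past gradients in coordinate $i$. Our main examples follow the frame of Zhang et al. (2026) on $\mathbb R^d$, with decoupled weight decay added:
$$\theta_1=0,\qquad \theta_{t+1,i}=(1-\lambda_t)\theta_{t,i}-\eta_t\frac{\phi_t(g_{1:t,i})}{\psi_t(g_{1:t,i})}.\tag{1}$$
Here $\eta_t\ge0$ and $\lambda_t\in[0,1]$, and the output is a fixed convex combination of iterates. The momentum $\phi_t$ is any function that is positively homogeneous of degree one and is nonpositive on nonpositive histories. The quotient is zero when $\phi_t=0$, and $\psi_t>0$ otherwise. All of these ingredients may depend on $i,d,T$ and $\alpha$.

### 2.2 The Adaptivity and Response of Optimizers

Zhang et al. define adaptivity as $\partial_\rho\ln\psi_t(\rho x)|_{\rho=1}$. We use the integrated form, which needs no differentiability.

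**Definition 2.1.** Let $I=[\gamma_-,\gamma_+]\subset\mathbb R$. The class $\mathfrak A_I$ consists of the optimizers (1) such that, whenever $\phi_t(x)\ne0$,
$$\rho^{\gamma_-}\le\frac{\psi_t(\rho x)}{\psi_t(x)}\le\rho^{\gamma_+}\qquad\text{for all }\rho\ge1.$$

SGD with momentum lies in $\mathfrak A_{\{0\}}$, and sign descent lies in $\mathfrak A_{\{1\}}$. AdaGrad, Adam(W), AMSGrad, Padam, AdaBound and AdaBelief lie in $\mathfrak A_{[0,1]}$. For Anon, $I$ is the interval between $0$ and $\gamma$.

**Definition 2.2.** The *response curves* of an element-wise optimizer are
$$r_i(s)=\sup_{0<s'\le s}\big|\hat\theta_i(-s',\dots,-s')\big|\in[0,\infty],\qquad r_i(0)=0.$$
For any curves $r_i$, write
$$M_i(s)=s\,r_i(s),\qquad D_i=\sup_{0\le s\le\sigma_i}\big[su_i-M_i(s)\big].$$

For an optimizer in $\mathfrak A_I$, the output on a constant negative history is a fixed nonnegative combination of the nonnegative numbers $-\phi_t/\psi_t$. Applying Definition 2.1 to each of them gives
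$$\rho^{1-\gamma_+}r_i(s)\le r_i(\rho s)\le\rho^{1-\gamma_-}r_i(s)\qquad(\rho\ge1).\tag{2}$$
Let $\mathcal C_I$ be the set of finite, nondecreasing curves that vanish at $0$ and satisfy (2). This set is closed under rescaling of the argument and of the value.

### 2.3 What Is Known about the Optimal Adaptivity

The closest geometric result is due to Levy and Duchi (2019). They show that *fixed* diagonal pre-conditioners are optimal under quadratic convexity, and that fixed pre-conditioners lose a factor $d^{1/2-1/p^*}$ in regret on $\ell_p$ balls with $p<2$. That lower bound does not cover pre-conditioners that depend on the gradients. Lower bounds for such methods usually concern one update rule, as in the recent analysis of Adam by Kim and Fan (2026). The exponent $p^*-1$ is familiar from $p$-norm algorithms (Gentile, 2003) and $\ell_p$ steepest descent (Lu et al., 2026). Our results show that it is forced, and give the cost of every other exponent.

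The closest technical results concern unknown problem parameters. We take the rare-sample construction from Carmon and Hinder (2024); see also Attia and Koren (2024) and Khaled and Jin (2024). Cutkosky and Mhammedi (2024) found a frontier of regret bounds indexed by conjugate pairs of functions, one applied to the comparator and one to the largest gradient. Our pair $(D_i,M_i)$ is a stochastic counterpart of theirs.

Their upper bounds do not give ours. They lose logarithmic factors, and a superquadratic function of the largest gradient can have infinite mean under finite variance. This is exactly the regime of negative adaptivity. Moulin et al. (2025) remove largest-gradient terms on the simplex, but with an algorithm that couples the coordinates.

## 3 A Complete Class for All Real Adaptivities

### 3.1 How the Response Curve Limits an Optimizer

**Theorem 3.1 (Lower bound).** *Every element-wise optimizer satisfies, for all $u$ and $\sigma$,*
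$$\mathcal R(\mathcal O;u,\sigma)\ge\max\Big\{\sum_iD_i,\ \ \frac12\sum_iM_i(\delta\sigma_i/5),\ \ \frac{\langle u,\sigma\rangle}{8\sqrt T}\Big\}.$$

The first term is the cost of moving too little, and the second is the cost of moving too far. The third is the classical statistical error. The proof is in Appendix B.

### 3.2 The Ratchet Optimizer

Given $I$, set
$$q=\max\{2,\lceil2-\gamma_-\rceil\},\qquad n=\begin{cases}q,&\alpha\le2,\\ q\lceil\log_2 2T\rceil,&\alpha>2,\end{cases}\qquad K=C_0nq,$$
where $C_0$ is sufficiently large.

> **Algorithm 1: Ratchet** (one coordinate, with curve $r\in\mathcal C_I$)
>
> Initialize $\theta_1=z_1=0$ and $\tau_0=S_0=V_0=L_0=0$. For $t=1,\dots,T$:
>
> 1. Receive $g_t$ at $\theta_t$. Let $\tilde g_t$ be $g_t$ clipped to $[-\tau_{t-1},\tau_{t-1}]$.
> 2. Let $\tau_t$ be the $4q$-th largest of $|g_1|,\dots,|g_t|$, or $0$ if $t<4q$.
> 3. Set $S_t=S_{t-1}+\tilde g_t$ and $V_t=V_{t-1}+\tilde g_t^2$.
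> 4. Set $L_t=\max\{L_{t-1},\,|S_t|,\,16n\tau_t\}$.
> 5. Set $P_t=r(L_t/T)\,(1+256nV_t/L_t^2)^{-n/2}$ and $z_{t+1}=-24P_t\,(S_t/L_t)^{4n-1}$. Both are $0$ if $L_t=0$.
> 6. Set $\theta_{t+1}=(t\theta_t+z_{t+1})/(t+1)$.
>
> Output $\theta_T$.

**Intuition.** Clipping at the $4q$-th largest magnitude creates $q$ finite moments, even when the gradients have infinite variance. This extends the clipping at the largest magnitude of Cutkosky (2019a). The high power of $S_t/L_t$ pulls $z_t$ back quickly when the gradient sum retreats from its record, so part of the progress made at each record is kept permanently. The factor involving $V_t$ suppresses movement while the record is at the noise level. Step 6 is the anytime averaging of Cutkosky (2019b). Combining a running maximum with quadratic variation is in the spirit of the pathwise martingale inequalities of Beiglböck and Siorpaes (2015).

**Theorem 3.2 (Upper bound).** *Let $\gamma_-\le1$ and $r_1,\dots,r_d\in\mathcal C_I$. Then Ratchet belongs to $\mathfrak A_{I\cap(-\infty,1]}$ and, for all $u$ and $\sigma$,*
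$$\mathcal R(\mathrm{Ratchet};u,\sigma)\le3\sum_iD_i+4\sum_iM_i(K\delta\sigma_i)+K\bar\delta\,\langle u,\sigma\rangle.$$

The proof is in Appendix C. Comparing the two bounds gives our main result.

**Theorem 3.3 (Complete class).** *Let $\mathcal O\in\mathfrak A_I$ have finite risk at some $(u,\sigma)$ with all $\sigma_i>0$.*

1. *If $\gamma_-\le1$, then Ratchet, run with the response curves of $\mathcal O$, satisfies*
$$\mathcal R(\mathrm{Ratchet};u,\sigma)\le(CK)^q\,\mathcal R(\mathcal O;u,\sigma)\qquad\text{for all }u,\sigma.$$
2. *If $\gamma_->1$, then $\mathcal R(\mathcal O;u,\sigma)\ge\langle u,\sigma\rangle$ for all $u,\sigma$. That is, $\mathcal O$ is no better than not moving.*

The factor $(CK)^q$ never depends on $d$, and it does not depend on $T$ when $\alpha\le2$. Since Ratchet has adaptivity at most one, allowing larger adaptivity gains at most this factor. The proof is in Appendix D.

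### 3.3 The Minimax Rate of an Adaptivity Range

Let $\|\cdot\|$ be a norm that is invariant under sign changes of the coordinates, with dual norm $\|\cdot\|_*$. Define
$$\mathfrak R_I=\inf_{\mathcal O\in\mathfrak A_I}\ \sup_{\|u\|\le1,\ \|\sigma\|_*\le1}\mathcal R(\mathcal O;u,\sigma).$$

**Definition 3.4.** The *distortion* $\Delta_I$ is the infimum of all $\Delta$ for which there are curves $r_i\in\mathcal C_I$ such that, for $s\in[0,\infty)^d$,
$$\|s\|_*\le1\ \Rightarrow\ \sum_iM_i(s_i)\le1,\qquad\quad \|s\|_*\ge\Delta\ \Rightarrow\ \sum_iM_i(s_i)\ge1.\tag{3}$$

Since $M_i(\rho s)\ge\rho M_i(s)$ for $\rho\ge1$, we always have $\Delta_I\ge1$. The convex function $\Psi_i(s)=\int_0^sr_i$ satisfies $\Psi_i(s)\le M_i(s)\le\Psi_i(2s)$. So, within a factor of two, $\Delta_I$ is the multiplicative distance from $\|\cdot\|_*$ to the coordinate-dependent Orlicz norms with growth exponents in $[2-\gamma_+,2-\gamma_-]$.

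**Theorem 3.5 (Minimax rate).** *For every sign-invariant norm, every $I$ with $\gamma_-\le1$, and all $d,T,\alpha$,*
$$c\min\Big\{1,\ \frac{\Delta_I}{T^{1-1/\alpha}}+\frac1{\sqrt T}\Big\}\ \le\ \mathfrak R_I\ \le\ CK\min\Big\{1,\ \frac{\Delta_I}{T^{1-1/\alpha}}+\frac1{\sqrt T}\Big\}.$$

The proof is in Appendix E.

**The Role of Heavy Tails.** The distortion does not depend on $\alpha$. Geometry selects the right adaptivity, and the tails determine how long a wrong choice matters. With finite variance, $\Delta_I$ multiplies the leading term $T^{-1/2}$. With bounded gradients, it multiplies $1/T$ and acts as a burn-in time.

## 4 The Optimal Adaptivity for Specific Tasks

**The $\ell_p$ Geometries.** Let $p\in[1,\infty]$ and $\gamma^\star=2-p^*=(p-2)/(p-1)\in[-\infty,1]$.

**Corollary 4.1.** *Let $\gamma_-\le1$, and let $\gamma$ be the point of $I$ nearest to $\gamma^\star$. For the $\ell_p$ norm,*
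$$\Delta_I=d^{\left|\frac1{2-\gamma}-\frac1{p^*}\right|}.$$
*Hence $\mathfrak R_I\to0$ as $T\to\infty$, uniformly in $d$, if and only if $\gamma^\star\in I$.*

| Solution ball | $\gamma^\star$ | $I=\{1\}$ | $I=\{0\}$ | $I=[0,1]$ | $I=\{-1\}$ |
|---|---|---|---|---|---|
| $\ell_\infty$ | $1$ | $1$ | $d^{1/2}$ | $1$ | $d^{2/3}$ |
| $\ell_2$ | $0$ | $d^{1/2}$ | $1$ | $1$ | $d^{1/6}$ |
| $\ell_{3/2}$ | $-1$ | $d^{2/3}$ | $d^{1/6}$ | $d^{1/6}$ | $1$ |
| $\ell_1$ | $-\infty$ | $d$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/3}$ |

*Table 1: The distortion $\Delta_I$.*

Take $p=1$, $\alpha=2$ and a small constant target risk. Every optimizer in $\mathfrak A_{[0,1]}$ needs $\Omega(d)$ steps, whatever its momentum, schedule and pre-conditioner. Ratchet with $\gamma=-\log_2d$ has distortion at most $2$ and needs $O(\log^4d)$ steps.

**Robustness.** Practical training shares scalars between coordinates, for example through gradient-norm clipping. One may also want the ball to contain a global minimizer. Neither change removes the barrier.

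**Theorem 4.2.** *In the setting of Corollary 4.1, let $d\ge2$ and $\gamma^\star\notin I$. Consider an update (1) that satisfies Definition 2.1 and uses the same rule in all coordinates. Allow the shared $\eta_t$, $\lambda_t$ and output weights to depend on everything observed. Allow each gradient also to be multiplied by a positive scalar chosen in this way. Then there is a task with $\|\sigma\|_{p^*}\le1$ and a global minimizer in the unit $\ell_p$ ball such that*
$$\mathbb Ef(\hat\theta)-\min f\ge c\min\{1,\Delta_I\delta\}.$$

Both results are proved in Appendix F.

**Arbitrary Element-wise Optimizers.** Define $\mathfrak R_{\rm all}$ by taking the infimum over all element-wise optimizers. Define $\Delta_{\rm all}$ by allowing all nondecreasing $[0,\infty]$-valued curves in (3).

**Theorem 4.3.** *Theorem 3.5 holds for $\mathfrak R_{\rm all}$ and $\Delta_{\rm all}$, with $K$ computed from $q=\lceil\log_24d\rceil$. Moreover:*

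1. *If the norm is permutation-invariant, then $\Delta_{\rm all}\le2(1+\ln d)$.*
2. *For the largest Euclidean row norm on $k\times k$ matrices, $\Delta_{\rm all}=\sqrt k$.*

The proof is in Appendix G. By part 1, element-wise optimizers with unrestricted negative adaptivity are optimal up to logarithms in every symmetric geometry.

Part 2 shows where they fail. For $\alpha=2$, none of them improves on the rate $\min\{1,\sqrt{k/T}\}$ of SGD. In contrast, scale-free mirror descent on a unit ball has regret at most $2(2\sum_t\|g_t\|_2^2)^{1/2}$ (Orabona and Pál, 2018). Running it on each row and averaging the iterates gives risk $O(1/\sqrt T)$.

## 5 Conclusion

In stochastic convex optimization, the response to a constant gradient limits every element-wise optimizer, and Ratchet attains that limit whenever adaptivity is bounded. The resulting minimax rates confirm the thesis of Zhang et al. (2026) that interpolating between SGD and Adam is insufficient. They also separate the two directions of extrapolation in this model. Going below zero can save an exponential factor, while going above one leaves the rate unchanged.

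# Appendix

## A Limitations and Future Work

The results concern worst-case convex risk without projection, and make no claim about training a particular network. The lower bounds apply to unprojected Anon, but we do not claim that Anon attains them. Ratchet uses weight decay, clipped momentum and a pre-conditioner that depends on gradient signs.

The conclusion about adaptivity above one relies on $\sigma$ being only an upper bound on the gradient scale. Assumptions that exclude rare large gradients may change it. Finally, we have not optimized the dependence on $q$, and a factor $\log T$ remains in Theorem 3.5 when $\alpha>2$.

## B Theorem 3.1 in main paper

*First bound.* For $0\le s_i\le\sigma_i$, take $f(x)=-\langle s,x\rangle$ with exact gradients. The excess loss is
$$\sum_is_i(u_i-\hat\theta_i)\ge\sum_i\big[s_iu_i-M_i(s_i)\big].$$
Take the supremum over each $s_i$.

*Second bound.* Let $b_i=\delta\sigma_i/5$ and $0\le s_i\le b_i$. At each query, independently, the oracle returns a subgradient of
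$$-\langle s,x\rangle\ \text{ with probability }1-\tfrac1{2T},\qquad 4T\sum_ib_i|x_i|\ \text{ with probability }\tfrac1{2T}.$$
Coordinate $i$ has $L^\alpha$ norm at most $b_i+4Tb_i(2T)^{-1/\alpha}\le5b_i/\delta=\sigma_i$. The mean loss satisfies $f(0)=0$ and $f(x)\ge\sum_ib_i|x_i|$.

With probability at least $1/2$, the rare loss never appears. Hence the risk is at least $\frac12\sum_ib_i|\hat\theta_i(-s_i,\dots,-s_i)|$. Take the supremum over each $s_i$.

*Third bound.* Use the sample loss $\sum_i\sigma_i|x_i-\xi u_i|$, where $\xi\in\{-1,1\}$ has mean $+\kappa$ or $-\kappa$ and $\kappa=1/(4\sqrt T)$. Both mean losses have minimum $(1-\kappa)\langle u,\sigma\rangle$, attained at $u$ and $-u$ respectively. Their sum is at least $2\langle u,\sigma\rangle$ everywhere. So the two excess losses are nonnegative and add up to at least $2\kappa\langle u,\sigma\rangle$.

The two laws of $\xi_{1:T}$ have relative entropy $T\kappa\ln\frac{1+\kappa}{1-\kappa}\le1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. One of the two risks is therefore at least $\kappa\langle u,\sigma\rangle/2$. ∎

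## C Theorem 3.2 in main paper

**Membership.** A curve in $\mathcal C_I$ is either identically zero or positive on $(0,\infty)$. The first case corresponds to $\eta_t=0$. In the second, Ratchet has the form (1) with
$$\lambda_t=\frac1{t+1},\qquad\eta_t=\frac{24}{t+1},\qquad\phi_t=S_t,\qquad\psi_t=\frac{L_t^{4n-1}}{P_tS_t^{4n-2}}.$$
Multiplying the history by $\rho$ multiplies $\tau_t,S_t,L_t$ and $\sqrt{V_t}$ by $\rho$. It therefore multiplies $\psi_t$ by $\rho\,r(L_t/T)/r(\rho L_t/T)$. For $\rho\ge1$, this lies between $\rho^{\gamma_-}$ and $\rho^{\min(\gamma_+,1)}$.

**Reduction to one coordinate.** Let $\nabla_t\in\partial f(\theta_t)$ be the conditional mean of $g_t$, and put $\theta_0=0$. Since $t\theta_t-(t-1)\theta_{t-1}=z_t$, convexity gives
$$tf(\theta_t)-(t-1)f(\theta_{t-1})-f(v)\le\langle\nabla_t,z_t-v\rangle.$$
Summing over $t$ yields
$$\mathbb Ef(\theta_T)-f(v)\le\sum_i\frac1T\,\mathbb E\sum_{t=1}^Tg_{t,i}(z_{t,i}-v_i).\tag{4}$$
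Fix a coordinate and drop its index. We may assume $\sigma>0$ and $|v|\le u$. Define
$$h(\ell)=r(\ell/T),\qquad H(\ell)=\ell h(\ell)=TM(\ell/T),\qquad P(\ell,V)=h(\ell)\Big(1+\frac{256nV}{\ell^2}\Big)^{-n/2}.$$
Then $P_t=P(L_t,V_t)$ and $P\le h$. The function $P$ is nondecreasing in $\ell$ and nonincreasing in $V$. Since $r(\rho s)\le\rho^{q-1}r(s)$ and $n\ge q$,
$$P(\rho\ell,V)\le\rho^{2n-1}P(\ell,V)\quad(\rho\ge1).\tag{5}$$
Since $(1+1/n)^{-n/2}>1/2$,
$$P(\ell,V)\ge h(\ell)/2\quad\text{if }\ell\ge16n\sqrt V.\tag{6}$$

The first lemma is deterministic. It measures the progress kept at records by
$$G=\frac12\sum_{t\le T:\ |S_t|=L_t}P_t\,(L_t-L_{t-1})\ge0.$$

**Lemma C.1.** *For every gradient sequence,*
$$\sum_{t=1}^Tz_t\tilde g_t\le24\Big[2^{-n}\sqrt{nV_T}\,h(L_T)-G\Big].\tag{7}$$
*Moreover, for every $t\le T$ with $L_t>32n\tau_t$,*
$$G\ge\frac12\int_{L_t/2}^{L_t}P(\ell,V_t)\,d\ell\ge\frac{L_tP_t}{6n}.\tag{8}$$

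*Proof.* Put
$$\omega(\ell,V)=P(\ell,V)\,\ell^{1-4n},\qquad\Phi_t=\frac{\omega(L_t,V_t)\,S_t^{4n}}{4n},$$
with $\Phi_t=0$ if $L_t=0$. Then $z_{t+1}=-24\,\omega(L_t,V_t)S_t^{4n-1}$.

If $L_{t-1}=0$, then $\tilde g_t=S_t=0$ and step $t$ contributes nothing. Otherwise abbreviate
$$L=L_{t-1},\quad g=\tilde g_t,\quad\omega=\omega(L,V_{t-1}),\quad N=\sqrt{L^2+256nV_{t-1}},\quad w=\max\{|S_{t-1}|,|S_t|\}.$$
Clipping ensures $|g|\le L/(16n)$. We pass from $\Phi_{t-1}$ to $\Phi_t$ by updating $S$, then $V$, then $L$.

*Updating $S$.* Taylor's theorem gives
$$\frac{\omega S_t^{4n}}{4n}\le\Phi_{t-1}-\frac{z_tg}{24}+2n\,\omega\,w^{4n-2}g^2.$$

*Updating $V$.* Let $x=128n^2g^2/N^2\le1/2$. Since $n\ge2$, Bernoulli's inequality gives
$$\omega(L,V_t)=\omega\,(1+256ng^2/N^2)^{-n/2}\le\frac{\omega}{1+x}\le\omega\,(1-x/2).$$
Combining the last two displays,
$$\frac{\omega(L,V_t)S_t^{4n}}{4n}\le\Phi_{t-1}-\frac{z_tg}{24}+e_t,\qquad e_t=2n\,\omega g^2\Big(w^{4n-2}-\frac{8S_t^{4n}}{N^2}\Big).$$

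Suppose $w\ge N/2$. Then $|S_t|\ge w-|g|\ge w(1-\frac1{8n})$. Hence $S_t^{4n}\ge w^{4n}/2\ge w^{4n-2}N^2/8$, and $e_t\le0$.

Suppose $w<N/2$. Since $w\le L(1+\frac1{16n})$ and $e^{3/16}<5/4$,
$$\omega\,w^{4n-2}=\frac{h(L)}N\Big(\frac wN\Big)^{n-1}\Big(\frac wL\Big)^{3n-1}\le\frac52\,2^{-n}\frac{h(L_T)}N.$$
Also $N^2\ge256n^2g^2+256nV_{t-1}\ge256nV_t$.

In both cases, therefore, $e_t\le\frac5{16}2^{-n}\sqrt n\,h(L_T)\,\tilde g_t^2/\sqrt{V_t}$, where $0/0=0$. The standard bound $\sum_t\tilde g_t^2/\sqrt{V_t}\le2\sqrt{V_T}$ gives
$$\sum_te_t\le2^{-n}\sqrt{nV_T}\,h(L_T).$$

*Updating $L$.* Write $L_t=\rho L$. By (5), $\omega(L,V_t)\ge\rho^{2n}\omega(L_t,V_t)$, so this update never increases the potential. If $|S_t|=L_t$, it decreases the potential by at least
$$\frac{\rho^{2n}-1}{4n}P_tL_t\ge\frac{\rho-1}2P_tL_t\ge\frac12P_t(L_t-L).$$
Summing over $t$ and using $\Phi_0=0\le\Phi_T$ proves (7).

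For (8), each $\ell\in(L_t/2,L_t]$ lies in $(L_{j-1},L_j]$ for a unique $j\le t$. Then $L_j>L_{j-1}$ and $L_j\ge\ell>16n\tau_j$, so $L_j=|S_j|$. Monotonicity gives $P_j\ge P(\ell,V_t)$, which proves the first inequality. By (5), the integral is at least
$$P_t\int_{L_t/2}^{L_t}(\ell/L_t)^{2n-1}d\ell=\frac{1-4^{-n}}{2n}L_tP_t\ge\frac{L_tP_t}{3n}.\qquad∎$$

The second lemma controls the clipping. Put $B=T\delta\sigma$, $\bar B=T\bar\delta\sigma$ and $E=(4q+1)B$.

**Lemma C.2.** *We have $\|\tau_T\|_{L^{2q}}\le2B$ and $\|\sqrt{V_T}\|_{L^q}\le C\sqrt q\,\bar B$. For every nonnegative predictable sequence $Z_t$,*
$$\mathbb E\sum_{t=1}^TZ_t|g_t-\tilde g_t|\le E\cdot\mathbb E\max_{t\le T}Z_t.\tag{9}$$

*Proof.* For $x\ge1$, Markov's inequality bounds the conditional probability of $|g_t|>xB$ by $1/(Tx)$. A union bound over sets of $4q$ times gives $\Pr(\tau_T>xB)\le x^{-4q}$. Integrating, $\mathbb E(\tau_T/B)^{2q}\le2$.

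Let $X=\sum_t\min\{1,g_t^2/\bar B^2\}$. Each summand lies in $[0,1]$ and is at most $|g_t/\bar B|^{\min(\alpha,2)}$, so its conditional mean is at most $1/T$. Hence $\mathbb Ee^X\le e^{e-1}$ and $\|X\|_{L^q}\le Cq$. Since $V_T\le(\tau_T+\bar B)^2X$, Hölder's inequality gives the second moment bound.

For (9), write
$$|g_t-\tilde g_t|\le\big(|g_t|\wedge B-\tau_{t-1}\wedge B\big)_++(|g_t|-B)_+.$$
The first term is the increment at time $t$ of the sum of the $4q$ largest values among $|g_1|\wedge B,\dots,|g_t|\wedge B$, padded with zeros. These increments add up to at most $4qB$. The second term has conditional mean at most $\sigma^\alpha B^{1-\alpha}=B/T$, and it vanishes if $\alpha=\infty$. ∎

**Proof of the risk bound.** We have $L_T\le(T+16n)\tau_T$, $|z_t|\le24h(L_T)$ and $G\le H(L_T)$. Lemma C.2 therefore justifies all expectations below and in (4).

Let $P^*=\max_{t\le T}P_t$. Apply (7), the bound $|S_T|\le L_T$, and (9) with $Z_t=|z_t-v|\le24P^*+u$. This gives
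$$\mathbb E\sum_tg_t(z_t-v)\le uE+\mathbb E[Y_1+Y_2+Y_3],$$
where
$$Y_1=24EP^*-8G,\qquad Y_2=24\cdot2^{-n}\sqrt{nV_T}\,h(L_T)-8G,\qquad Y_3=uL_T-8G.$$
Set $W=32n(E+\tau_T)$ and $Q=32n(\sqrt{V_T}+\tau_T)$.

*The term $Y_1$.* If $L_t>W$, then (8) gives $G\ge3EP_t$. If $L_t\le W$, then $24EP_t\le Wh(W)$. Hence $Y_1\le H(W)$.

*The term $Y_2$.* If $L_T>Q$, then (6) and (8) give $G\ge\frac83\sqrt{V_T}\,h(L_T)$. As $2^{-n}\sqrt n\le1/2$, this implies $Y_2\le0$. If $L_T\le Q$, then $Y_2\le2^{-n}H(Q)$.

*The term $Y_3$.* If $L_T\le Q$, then $Y_3\le uQ$. Otherwise $L_T=\max_t|S_t|\le\sum_t|g_t|$. Moreover, (6) and the integral in (8) give $8G\ge L_Th(L_T/2)$. With $s=L_T/(2T)$, we obtain
$$Y_3\le2T\,s\,(u-r(s))\le2T\,(1+s/\sigma)\,D.$$
The last step is the definition of $D$ when $s\le\sigma$. When $s>\sigma$, it follows from $u-r(s)\le u-r(\sigma)\le D/\sigma$. Since $\mathbb E\sum_t|g_t|\le T\sigma$ and $D\ge0$, we conclude that $\mathbb EY_3\le u\,\mathbb EQ+3TD$.

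Altogether,
$$\frac1T\,\mathbb E\sum_tg_t(z_t-v)\le3D+\frac{u\,(E+\mathbb EQ)}T+\mathbb EM(W/T)+2^{-n}\,\mathbb EM(Q/T).$$
For large enough $C_0$, Lemma C.2 gives
$$\|W/T\|_{L^q}\le K\delta\sigma,\qquad E/T+\|Q/T\|_{L^q}\le K\bar\delta\sigma.$$
If $Z\ge0$ and $\|Z\|_{L^q}\le y$, then $\mathbb EM(Z)\le M(y)\,\mathbb E[1+(Z/y)^q]\le2M(y)$. Finally, the choice of $n$ ensures $2^n\ge(\bar\delta/\delta)^q$, so $2^{-n}M(K\bar\delta\sigma)\le M(K\delta\sigma)$.

The coordinate thus contributes at most $3D+K\bar\delta u\sigma+4M(K\delta\sigma)$ to (4). ∎

## D Theorem 3.3 in main paper

By the second bound of Theorem 3.1, each $r_i$ is finite at some positive point. By (2) it is finite everywhere, so $r_i\in\mathcal C_I$.

If $\gamma_->1$, then $r_i(s)\le r_i(2s)\le2^{1-\gamma_-}r_i(s)$ forces $r_i\equiv0$. Then $D_i=u_i\sigma_i$, and Theorem 3.1 proves part 2.

For part 1, write $R=\mathcal R(\mathcal O;u,\sigma)$. Theorem 3.1 and the bound $M_i(\rho s)\le\rho^qM_i(s)$ give
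$$\sum_iD_i\le R,\qquad\sum_iM_i(K\delta\sigma_i)\le2(5K)^qR,\qquad T^{-1/2}\langle u,\sigma\rangle\le8R.$$
Also $u_i\delta\sigma_i/5\le D_i+M_i(\delta\sigma_i/5)$, so $\delta\langle u,\sigma\rangle\le15R$. Substitute these four bounds into Theorem 3.2. ∎

## E Theorem 3.5 in main paper

*Lower bound.* Let $\mathcal O\in\mathfrak A_I$ have worst-case risk $\varepsilon$. The third bound of Theorem 3.1 gives $\varepsilon\ge1/(8\sqrt T)$.

Suppose $\varepsilon<1/3$. As in Appendix D, the response curves lie in $\mathcal C_I$. The second bound gives
$$\sum_iM_i(\delta\sigma_i/5)\le2\varepsilon\qquad\text{whenever }\|\sigma\|_*\le1.$$
If $s\ge0$ and $\|s\|_*=3\varepsilon$, choose $u\ge0$ with $\|u\|\le1$ and $\langle u,s\rangle=3\varepsilon$. The first bound, with $\sigma=s$, gives $\sum_iM_i(s_i)\ge2\varepsilon$. By monotonicity, this holds whenever $\|s\|_*\ge3\varepsilon$.

Hence the functions $s\mapsto M_i(\delta s/5)/(2\varepsilon)$ satisfy (3) with $\Delta=15\varepsilon/\delta$. In all cases, $\varepsilon\ge\min\{1/3,\Delta_I\delta/15\}$.

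*Upper bound.* Let $M_i$ satisfy (3), and put $b=K\delta$. Run Ratchet with the curves $\Delta\,r_i(s/b)$, which correspond to $\widetilde M_i(s)=b\Delta M_i(s/b)$. For $\|\sigma\|_*\le1$ we have $\sum_i\widetilde M_i(K\delta\sigma_i)\le b\Delta$. For $\|u\|\le1$,
$$\sum_i\widetilde D_i\le\sup_{s\ge0}\Big[\|s\|_*-b\Delta\sum_iM_i(s_i/b)\Big]\le b\Delta.$$
Indeed, if $\rho=\|s\|_*/(b\Delta)>1$, then $\sum_iM_i(s_i/b)\ge\rho\sum_iM_i(s_i/(\rho b))\ge\rho$, and the bracket is nonpositive.

Theorem 3.2 now bounds the risk by $7K\Delta\delta+K\bar\delta\le8K(\Delta\delta+T^{-1/2})$. The optimizer that does not move has risk at most $1$. ∎

## F Corollary 4.1 and Theorem 4.2 in main paper

Put $a=2-\gamma\ge1$. If $a<p^*$ then $\gamma=\gamma_-$, and if $a>p^*$ then $\gamma=\gamma_+$.

*Proof of Corollary 4.1.* Take each $M_i(s)$ to be the same suitable multiple of $s^a$. Comparing the $\ell_a$ and $\ell_{p^*}$ norms gives $\Delta_I\le d^{|1/a-1/p^*|}$. For the converse, suppose (3) holds, and test it on coordinate vectors and constant vectors.

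If $a<p^*$, then (2) gives
$$d\le\sum_iM_i(\Delta)\le(\Delta d^{1/p^*})^a\sum_iM_i(d^{-1/p^*})\le(\Delta d^{1/p^*})^a.$$
Thus $\Delta\ge d^{1/a-1/p^*}$.

If $a>p^*$, let $x=\Delta d^{-1/p^*}$. Either $x>1$, or (2) gives
$$1\le\sum_iM_i(x)\le x^a\sum_iM_i(1)\le dx^a.$$
In both cases $x\ge d^{-1/a}$, so $\Delta\ge d^{1/p^*-1/a}$.

If $a=p^*$, use $\Delta_I\ge1$. The final assertion follows from Theorem 3.5. ∎

*Proof of Theorem 4.2.* Split the coordinates into blocks $J_1,J_2$ of sizes $(d_1,d_2)$. Take $(1,d-1)$ if $a<p^*$, and $(d-1,1)$ if $a>p^*$. Set
$$\varepsilon=\min\Big\{\frac12,\ \frac\delta{10}(d-1)^{|1/a-1/p^*|}\Big\},\qquad s=\varepsilon d_1^{-1/p^*},\qquad b=\frac\delta{10}d_2^{-1/p^*}.$$
Then $d_1s^a\le d_2b^a$. Also $s\ge b$ in the first case and $s\le b$ in the second.

With probability $1-\frac1{2T}$, the sample loss is
$$\Big(\varepsilon-s\sum_{i\in J_1}x_i-b\sum_{j\in J_2}x_j\Big)_+.$$
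Otherwise it is $4Tb\sum_{j\in J_2}|x_j|$. As in Appendix B, the scales $s$ on $J_1$ and $5b/\delta$ on $J_2$ are valid, so $\|\sigma\|_{p^*}\le\varepsilon+\frac12\le1$. The mean loss is nonnegative. It vanishes at the unit vector equal to $d_1^{-1/p}$ on $J_1$ and $0$ on $J_2$.

With probability at least $1/2$, the rare loss never appears. On this event, the rescaled histories are $-s\,w_{1:t}$ on $J_1$ and $-b\,w_{1:t}$ on $J_2$, for one nonnegative sequence $w$. All steps $-\phi_t/\psi_t$ are nonnegative. By Definition 2.1, in either case the step on $J_1$ is at most $(s/b)^{a-1}$ times the step on $J_2$.

Every coordinate combines its steps with the same nonnegative weights. So the output equals some $x$ on $J_1$ and some $y$ on $J_2$, with $0\le x\le(s/b)^{a-1}y$. With $Y=d_2by$, this gives $d_1sx\le Y$, and
$$f(\hat\theta)\ge\tfrac12(\varepsilon-2Y)_++2Y\ge\varepsilon/2.$$
The expected excess loss is at least $\varepsilon/4\ge c\min\{1,\Delta_I\delta\}$. ∎

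## G Theorem 4.3 in main paper

The lower bound of Appendix E uses membership in $\mathfrak A_I$ only to place the curves in $\mathcal C_I$. It therefore holds for $\mathfrak R_{\rm all}$ and $\Delta_{\rm all}$. For the upper bound, it suffices to show that $\Delta_{[2-q,1]}\le2\Delta_{\rm all}$.

Let nondecreasing curves $r_i$ satisfy (3). Then $\bar s_i=\sup\{s:M_i(s)\le1\}$ lies in $(0,\infty)$. Define
$$\tilde r_i(s)=\sup_{\rho\ge1}\ \rho^{1-q}\min\{r_i(\rho s),1/\bar s_i\}.$$
These curves lie in $\mathcal C_{[2-q,1]}$.

For $s<\bar s_i$, monotonicity gives $r_i(s)\le1/\bar s_i$. Taking $\rho=1$ therefore shows that $\widetilde M_i\ge\min\{M_i,1\}$ everywhere. Hence $\sum_i\widetilde M_i(s_i)\ge1$ when $\|s\|_*\ge\Delta$.

Splitting the supremum at $\rho=2$ gives $\tilde r_i(s)\le r_i(2s)+2^{1-q}/\bar s_i$. If $\|s\|_*\le1/2$, then $2s_i\le\bar s_i$ for all $i$, so
$$\sum_i\widetilde M_i(s_i)\le\frac12\sum_iM_i(2s_i)+d\,2^{-q}\le1.$$
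Thus the functions $\widetilde M_i(s/2)$ satisfy (3) with $2\Delta$.

*Part 1.* Let $\varphi(j)$ be the dual norm of a vector with $j$ ones and $d-j$ zeros. Then $\varphi(j)$ is nondecreasing and $\varphi(j)/j$ is nonincreasing. In every coordinate, use
$$r(s)=\max\{\varphi(j)/j:\ s\varphi(j)>1\},\qquad\max\emptyset=0.$$
Let $s_1\ge\dots\ge s_d\ge0$ and $\Lambda=\sum_{j\le d}1/j$. If $\|s\|_*\le1$, then $s_j\varphi(j)\le1$. Only indices above $j$ then enter $r(s_j)$, so $M(s_j)\le s_j\varphi(j)/j\le1/j$. Hence $\sum_jM(s_j)\le\Lambda$.

For any such ordered $s$, the triangle inequality and summation by parts give
$$\|s\|_*\le\sum_js_j\big(\varphi(j)-\varphi(j-1)\big)\le\sum_j\frac{s_j\varphi(j)}j\le\sum_jM(s_j)+\Lambda.$$
So $M/\Lambda$ satisfies (3) with $\Delta=2\Lambda\le2(1+\ln d)$.

*Part 2.* The dual norm is the sum of the Euclidean row norms, and $M(s)=s^2$ shows that $\Delta_{\rm all}\le\sqrt k$.

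Conversely, suppose (3) holds. A single row filled with $1/\sqrt k$ has dual norm $1$, and a single column filled with $\Delta/k$ has dual norm $\Delta$. Summing over rows and over columns gives
$$\sum_{i,j}M_{ij}(1/\sqrt k)\le k\le\sum_{i,j}M_{ij}(\Delta/k).$$
If $\Delta<\sqrt k$, monotonicity of the curves bounds the right-hand sum by $(\Delta/\sqrt k)\,k<k$, a contradiction. ∎
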